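\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\reach}{\mathsf{reach}}

\title{The Lifetime of a Logical Qubit under Fast Unitary Control\\ and Independent Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
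For $N$ copies of a $d$-level system, each subject to the same Lindblad generator, we ask how long arbitrarily fast Hamiltonian control of the whole register can preserve one logical qubit. Encoding and decoding are ideal, and in between there are no measurements or fresh ancillas. For pure dephasing (commuting Hermitian Lindblad terms) with slowest decay rate $\gamma>0$ we prove a sharp threshold at time $N\ln d/(4\gamma)$. As $N\to\infty$, the optimal entanglement fidelity tends to $1$ below the threshold and to the classical value $1/2$ above it. The protocol produces entropy at a bounded rate although its error rate tends to zero. As an application we show that for every generator the lifetime is of order $\log N$, of order $N$, or at least exponential in $N$, and we decide the case from the Lindblad terms.
\end{abstract}

\noindent\textbf{Keywords.} Reduced control system, Lindblad equation, quantum memory, entropy production, strong converse

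\noindent\textbf{MSC codes.} 81Q93, 81P73, 81S22, 93B03

\section{Introduction}

\subsection{Motivation}

Malvetti, Dirr, vom Ende and Schulte-Herbr\"uggen~\cite{MDES} proved that fast control over the compact group of a symmetric Lie algebra reduces a control system to a maximal Abelian subspace. For a Markovian quantum system the reduced state is the spectrum of the density matrix, and the reduction has been used to decide which states can be stabilized or cooled~\cite{MEDS,Mal}. A quantum memory must stabilize an \emph{unknown} state. This is a question about the operator lift, to which the equivalence of~\cite{MDES} does not extend. We show that for large registers it can still be answered by following spectra.

The obstacle to storage is that unitary control cannot remove entropy, so whatever error correction collects stays in the register. Aharonov, Ben-Or, Impagliazzo and Nisan~\cite{ABIN} showed that this limits circuits with depolarizing noise to logarithmic depth. Ben-Or, Gottesman and Hassidim~\cite{BGH} divided \emph{qubit} channels into three classes, with logarithmic, polynomial and exponential computation times. In the middle class, represented by dephasing, their upper and lower bounds are polynomials of different degrees. The continuous-time model used here is that of M\"uller-Hermes, Reeb and Wolf~\cite{MRW}, who bounded its storage rate at a fixed time. To our knowledge even the order of growth of the lifetime under dephasing has not been determined.

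A simple example shows what is at stake. Let each of $N$ qubits dephase at rate $\gamma=1/T_2$. Three of them can hold a phase-flip code, while the others serve as a noiseless classical memory for the syndromes. A correction cycle of length $\Delta$ fails with probability of order $(\gamma\Delta)^2$, and its syndrome has entropy of order $\gamma\Delta\ln(1/\gamma\Delta)$. Balancing failures against memory gives a lifetime of order $NT_2/\ln N$. This suggests that the entropy cost per unit time must diverge as the required accuracy grows.

In fact the cost stays bounded. We prove that, for any fixed target fidelity strictly between $1/2$ and $1$, the optimal lifetime is
\[
\Big(\frac{\ln2}{4}+o(1)\Big)NT_2 .
\]
The protocol never resets the syndrome. It holds the syndrome in a distribution that vanishes quadratically at the edge of the correctable region, at an entropy cost of $4\gamma$ per unit time. The converse shows that no other code or control does better. Section~\ref{sec:example} returns to this example.

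All results assume independent, identical, time-independent noise, error-free control of unbounded strength on the whole register, and ideal encoding and decoding. We make no claim about the gate complexity of the protocols.

\subsection{Outline}

Section~\ref{sec:gen} fixes notation, and Section~\ref{sec:sys} defines the control systems and the lifetime.

Section~\ref{sec:threshold} contains the main result, Theorem~\ref{thm:threshold}, which gives the threshold $N\ln d/(4\gamma)$ for pure dephasing in any dimension. Its proof has two parts. The upper bound, Theorem~\ref{thm:converse}, projects an arbitrary protocol to the reduced system, and it covers all unital noise with commutative commutant. The lower bound lifts a classical process on syndromes to a protocol, see Proposition~\ref{prop:lift}. Two technical lemmas are proved in Appendix~\ref{app}.

In Section~\ref{sec:cons} we classify all finite-dimensional generators by their lifetime, see Theorem~\ref{thm:class}. We also show that $N$ dephasing qubits can store $k$ logical qubits with vanishing error up to time $NT_2/(2k)$ to leading order, provided $\ln N\ll k\ll N$, see Theorem~\ref{thm:many}.

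\subsection{Lindblad Generators}\label{sec:gen}

Let $d\ge2$ and consider the generator
\[
\cL(\rho)=-i[H_0,\rho]+\sum_j\Big(V_j\rho V_j^*-\tfrac12\{V_j^*V_j,\rho\}\Big)
\]
on $\C^{d\times d}$. Its \emph{commutant} $\cN$ is the algebra of matrices commuting with all $V_j$ and $V_j^*$. It is \emph{unital} if $\sum_j[V_j,V_j^*]=0$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, $S$ for entropy in nats, and $\sigma_1,\sigma_2,\sigma_3=Z$ for the Pauli matrices.

For unital $\cL$ we use the Dirichlet form
\[
\cE(\xi)=\tfrac12\sum_j\|[V_j,\xi]\|_2^2=-\operatorname{Re}\tr(\xi^*\cL(\xi)).
\]
The second expression shows that $\cE(\xi^*)=\cE(\xi)$, so the kernel of $\cE$ is $\cN$. If $\cE\ne0$, then $\gamma>0$ denotes its smallest nonzero eigenvalue.

\begin{example}[Pure dephasing]\label{ex:deph}
Let the $V_j$ be Hermitian and commuting, with $V_j|a\rangle=v_j(a)|a\rangle$. The dissipative part of $\cL$ damps $|a\rangle\langle b|$ at the rate $\gamma_{ab}=\frac12\sum_j(v_j(a)-v_j(b))^2$. We speak of \emph{pure dephasing} if $\gamma_{ab}>0$ for all $a\ne b$. Then $\cN$ consists of the diagonal matrices, and $\gamma=\min_{a\ne b}\gamma_{ab}$. On the span of a minimizing pair of levels the dissipative part is $\rho\mapsto\frac\gamma2(Z\rho Z-\rho)$.
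\end{example}

\section{Control Systems}\label{sec:sys}

Let $\cL_N$ be the sum of $N$ copies of $\cL$, one acting on each factor of $\mathcal H=(\C^d)^{\otimes N}$. We study
\begin{equation}\label{A}
\dot\rho(t)=-i[H(t),\rho(t)]+\cL_N(\rho(t)),\tag{\sf A}
\end{equation}
where $H$ is an arbitrary locally integrable Hamiltonian on $\mathcal H$. This is the system of~\cite{MDES} for the action of $\mathrm{SU}(d^N)$ on Hermitian matrices. The control can cancel $H_0$, so we set $H_0=0$. In formulas on $\mathcal H$, the sums over $j$ run over the Lindblad terms of all sites. For unital $\cL$ the form $\cE$ on $N$ sites then has kernel $\cN^{\otimes N}$ and the same gap $\gamma$.

Let $\reach_N(T)$ be the closure of the set of propagators of~\eqref{A} at time $T$. Let $\Omega$ be the projection onto a maximally entangled state of two qubits. The \emph{optimal fidelity} and the \emph{lifetime} are
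\[
F_N(T)=\sup\,\tr\big[\Omega\,(\id\otimes\mathcal D\Lambda\mathcal C)(\Omega)\big],\qquad
T_N(\varepsilon)=\sup\{T:F_N(T)\ge1-\varepsilon\}.
\]
The first supremum is over $\Lambda\in\reach_N(T)$, channels $\mathcal C$ from a qubit to $\mathcal H$, and channels $\mathcal D$ from $\mathcal H$ to a qubit. The function $F_N$ is non-increasing. Measuring the qubit and storing the outcome perfectly gives fidelity $1/2$, so we take $0<\varepsilon<1/2$. We define $F_N(T,k)$ in the same way for $k$ logical qubits.

Protocols may use instantaneous unitaries, since these are limits of short pulses. By the Trotter formula they may also replace $\cL_N$ by any average of the generators $\Ad_U^{-1}\cL_N\Ad_U$, cf.~\cite[Prop.~2.6]{MEDS}. We call this \emph{averaging}.

\subsection{Reduced Control System}

Let $\rho$ have eigenvalues $\lambda_a$ and orthonormal eigenvectors $\phi_a$, and put $J_{ab}=\sum_j|\langle\phi_a,V_j\phi_b\rangle|^2$. The reduced control system~\cite{MDES,MEDS} is
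\begin{equation}\label{R}
\dot\lambda_a=\sum_b(J_{ab}\lambda_b-J_{ba}\lambda_a).\tag{\sf R}
\end{equation}
Set $\nu=4$ if all $V_j$ are Hermitian and $\nu=2$ otherwise. The next estimate is classical for Markov chains, cf.~\cite{DS}.

\begin{lemma}\label{lem:SV}
Let $\cL$ be unital and let $\rho(t)$ solve~\eqref{A} with $\rho(0)>0$. Then $\rho(t)>0$, and for $1<p\le2$ and almost all $t$,
\[
\frac{d}{dt}\tr\rho^p\le-\frac{\nu(p-1)}p\,\cE(\rho^{p/2}).
\]
If $\tr\rho=1$, then also $\frac{d}{dt}S(\rho)\ge\nu\,\cE(\rho^{1/2})$.
\end{lemma}

\begin{proof}
Unital channels do not decrease the smallest eigenvalue. We have
\[
\frac d{dt}\tr\rho^p=p\sum_{a,b}J_{ab}\lambda_b(\lambda_a^{p-1}-\lambda_b^{p-1}),\qquad
\cE(\rho^{p/2})=\frac12\sum_{a,b}J_{ab}(\lambda_a^{p/2}-\lambda_b^{p/2})^2 .
\]
By unitality each row sum of $J$ equals the corresponding column sum. Hence the derivative equals $-\sum J_{ab}[\lambda_b^p-p\lambda_b\lambda_a^{p-1}+(p-1)\lambda_a^p]$. The bracket is at least $(p-1)(\lambda_a^{p/2}-\lambda_b^{p/2})^2$ by the weighted AM--GM inequality. This settles $\nu=2$.

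For Hermitian terms $J$ is symmetric. We then symmetrize the sum and use the Cauchy--Schwarz bound
\[
(x-y)(x^{p-1}-y^{p-1})\ge\frac{4(p-1)}{p^2}(x^{p/2}-y^{p/2})^2 .
\]
The last claim follows on dividing by $p-1$ and letting $p\downarrow1$.
\end{proof}

\section{Threshold}\label{sec:threshold}

\subsection{Projection}

In this subsection $\cL$ is unital and $\cN$ is commutative. The upper bound rests on two facts. Over a time of order $N$, the observables that carry the stored information must almost commute with the noise at most times. If they fail to commute with each other, then the Dirichlet energy of the state is at least about $\gamma$. A protocol may mix a quantum part with a classical part that costs nothing, so we cut off classical parts as they appear.

A \emph{branch} is an operator $\tau\ge0$ on $\C^2\otimes\mathcal H$ with $\tr\tau\le1$ whose marginal $\rho$ on $\mathcal H$ is invertible. Write
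\[
\tau=\tfrac12\Big(1\otimes\rho+\sum_{\mu=1}^3\sigma_\mu\otimes x_\mu\Big),\qquad \tilde x_\mu=\rho^{-1/2}x_\mu\rho^{-1/2},
\]
so that $\|\tilde x_\mu\|\le1$. For a centered Gaussian variable $\zeta$ of variance $\eta^2$ define
\[
m_\mu=\E\big[\rho^{i\zeta}\tilde x_\mu\rho^{-i\zeta}\big],\qquad M=\tfrac12\Big(1+\sum_\mu\sigma_\mu\otimes m_\mu\Big).
\]
Then $M\ge0$, because it is an average of unitary conjugates of $\rho^{-1/2}\tau\rho^{-1/2}$. Here and below operators on $\mathcal H$ act on the second factor. We measure the failure of an operator $B$ to commute with the noise by
\[
\Gamma(B)=\sum_j\|[V_j,B]\rho^{1/2}\|_2^2 .
\]

\begin{lemma}\label{lem:smooth}
For every $\delta>0$ there are $\eta>0$ and $C$, depending only on $\delta$, such that the following hold for every branch.
\begin{enumerate}[(i)]
\item $\|\tau-\rho^{1/2}M\rho^{1/2}\|_1\le\delta$.
\item $\|\rho^{-1/2}m_\mu\rho^{1/2}\|\le C$.
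\item If $\tau(t)$ evolves by~\eqref{A} on the second factor during an interval of any length, then $\int\Gamma(m_\mu(t))\,dt\le C$.
\end{enumerate}
\end{lemma}

To obtain constants independent of $N$, let $\cB$ be the universal unital $C^*$-algebra with three Hermitian generators $m_\mu$ subject to $M\ge0$. This relation implies $\|m_\mu\|\le1$. Every branch gives a representation of $\cB$ on $\mathcal H$, and we use the same letter for an element and its image. The element $g$ in the next lemma approximately projects onto the part where the generators do not commute.

\begin{lemma}\label{lem:alg}
For every $\delta>0$ there are an invertible $g\in\cB$ with $0\le g\le1$, a finite set $\mathcal F$ of polynomials in the $m_\mu$, and a constant $C$ with the following properties.
\begin{enumerate}[(i)]
\item $M-1\le g(M-1)g+\delta$.
\item For all bounded linear functionals $\psi,\ell$ on $\cB$ with $\psi$ Hermitian,
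\[
\psi(g^2)\le\delta\max(\|\psi\|,\|\ell\|^2)+C\sum_{B\in\mathcal F}\big(\psi(B^*B)-|\ell(B)|^2\big)_+ .
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. Fix $\delta\in(0,1)$ and the objects they provide. For the rest of this subsection $C$ denotes constants depending only on $\delta$ and $\gamma$.

\begin{lemma}\label{lem:energy}
For every branch and every $p\ge1$,
\[
\tr\rho^p\le\frac{(1+\delta)^2}\gamma\,\cE(\rho^{p/2})+\tr\big(\rho(1-g^2)\big)+\delta+C\sum_\mu\Gamma(m_\mu).
\]
\end{lemma}

\begin{proof}
Let $P_z$ be the minimal projections of the commutative algebra $\cN^{\otimes N}$. Put $\xi=\rho^{p/2}$ and $\xi_z=\xi P_z$. For any $B$, the orthogonal projection of $B\xi_z$ onto $\cN^{\otimes N}$ is a multiple of $P_z$. The spectral gap therefore gives
\begin{equation}\label{eq:gap}
\|B\xi_z\|_2^2\le|\ell_z(B)|^2+\frac1{2\gamma}\sum_j\big\|B[V_j,\xi_z]+[V_j,B]\xi_z\big\|_2^2,
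\end{equation}
where $\ell_z(B)=\tr(B\xi_z)/\sqrt{\tr P_z}$. Define
\[
\psi_z(Y)=\tr(\xi_z^*Y\xi_z)-\frac{1+\delta}{2\gamma}\sum_j\tr\big([V_j,\xi_z]^*Y[V_j,\xi_z]\big).
\]
By~\eqref{eq:gap} and Young's inequality,
\[
\psi_z(B^*B)-|\ell_z(B)|^2\le\frac{1+\delta^{-1}}{2\gamma}\sum_j\|[V_j,B]\xi_z\|_2^2 .
\]
Since $\rho^p\le\rho$, the right side summed over $z$ is at most $C\,\Gamma(B)$. Moreover $[V_j,\xi_z]=[V_j,\xi]P_z$, so that
\begin{align*}
\sum_z\max(\|\psi_z\|,\|\ell_z\|^2)&\le1+\frac{1+\delta}\gamma\cE(\xi),\\
\sum_z\psi_z(g^2)&\ge\tr(\rho^pg^2)-\frac{1+\delta}\gamma\cE(\xi).
\end{align*}
Applying Lemma~\ref{lem:alg}(ii) for each $z$ and summing gives
\[
\tr(\rho^pg^2)\le\frac{(1+\delta)^2}\gamma\cE(\xi)+\delta+C\sum_{B\in\mathcal F}\Gamma(B).
\]
The Leibniz rule yields
\[
\Gamma(BB')^{1/2}\le\|B\|\,\Gamma(B')^{1/2}+\Gamma(B)^{1/2}\,\|\rho^{-1/2}B'\rho^{1/2}\| .
\]
With Lemma~\ref{lem:smooth}(ii) this shows $\Gamma(B)\le C\sum_\mu\Gamma(m_\mu)$ for $B\in\mathcal F$. Finally, $\tr(\rho^p(1-g^2))\le\tr(\rho(1-g^2))$.
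\end{proof}

\begin{theorem}[Strong converse]\label{thm:converse}
Let $\cL$ be unital with commutative $\cN$. If $\theta>\ln d/(\nu\gamma)$, then $\limsup_{N\to\infty}F_N(\theta N)\le1/2$.
\end{theorem}

\begin{proof}
Fix an encoding, a control on $[0,T]$ with $T=\theta N$, and a decoding, and let $F$ be their fidelity. By continuity we may assume that $\tau(0)=(\id\otimes\mathcal C)(\Omega)$ is a branch. Let $\Pi_t$ be $\Omega$ pulled back to time $t$ through the decoding and the remaining evolution, so $0\le\Pi_t\le1$. The \emph{excess}
\[
\tr\big(\Pi_t(\tau-1\otimes\rho)\big)
\]
is constant along the evolution and is at most $\tr\rho$. Initially it equals $F-1/2$.

We let $\tau$ evolve, with one modification. Whenever $\tr(\rho(1-g^2))\ge\sqrt\delta$, we make a \emph{cut}, replacing $\tau$ by
\[
\tau'=\rho^{1/2}gMg\rho^{1/2}.
\]
This is a branch with marginal $\rho'=\rho^{1/2}g^2\rho^{1/2}\le\rho$. We recompute the $m_\mu$ and $g$ from $\tau'$ and continue, cutting again at once if necessary. Between cuts $g$ depends continuously on time. Each cut lowers the trace by at least $\sqrt\delta$, so there are at most $\delta^{-1/2}$ cuts.

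By Lemma~\ref{lem:alg}(i),
\[
\rho^{1/2}(M-1)\rho^{1/2}\le\tau'-1\otimes\rho'+\delta\,1\otimes\rho .
\]
We also have $\tr(\Pi_t(1\otimes\rho))=\frac12\tr\rho$. Together with Lemma~\ref{lem:smooth}(i), this shows that a cut lowers the excess by at most $2\delta$. Hence the modified evolution satisfies
\begin{equation}\label{eq:excess}
F-\tfrac12\le\tr\rho(T)+2\sqrt\delta .
\end{equation}

Fix $L>0$, take $N\ge L$, and put $p=1+L/N$ and $G=\tr\rho^p$. Cuts do not increase $G$. Between cuts, Lemmas~\ref{lem:SV} and~\ref{lem:energy} give
\[
\dot G\le-r\Big(G-2\sqrt\delta-C\sum_\mu\Gamma(m_\mu)\Big),\qquad r=\frac{\nu\gamma L}{Np(1+\delta)^2}.
\]
Apply Lemma~\ref{lem:smooth}(iii) on each of the at most $1+\delta^{-1/2}$ intervals. This gives $G(T)\le e^{-rT}+2\sqrt\delta+Cr$. By H\"older's inequality, $(\tr\rho(T))^p\le d^LG(T)$.

These bounds do not depend on the protocol. As $N\to\infty$ we have $p\to1$ and $r\to0$, so~\eqref{eq:excess} yields
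\[
\limsup_{N\to\infty}F_N(\theta N)-\tfrac12\le d^L\Big(e^{-\nu\gamma\theta L/(1+\delta)^2}+2\sqrt\delta\Big)+2\sqrt\delta .
\]
Now let $\delta\to0$ and then $L\to\infty$.
\end{proof}

\subsection{Lift}

In this subsection $\cL$ is pure dephasing. On $n$ of the sites we use only a slowest pair of levels. These sites then suffer errors $Z^e$ with $e\in\{0,1\}^n$, where the bits of $e$ flip independently at rate $\gamma/2$. The basis states of the other sites are stationary. They form a classical memory with $D=d^{N-n}$ states.

A cycle of length $\Delta$ turns a distribution $w$ of $e$ into a distribution $w'$. We want to restore $w$ reversibly, spending only about $S(w')-S(w)$ of the memory. Writing with one distribution and reading back with another is the idea of bits-back coding with asymmetric numeral systems~\cite{Duda,TBB}. That entropy production is the price of maintaining a distribution is known in stochastic thermodynamics~\cite{HZE}. We need a version that also controls very rare failures.

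\begin{proposition}\label{prop:lift}
Let $Q\subseteq(\C^2)^{\otimes n}$ have dimension $2^k$, and let $\Sigma\subseteq\{0,1\}^n$ be such that the spaces $Z^eQ$, $e\in\Sigma$, are mutually orthogonal. Let $w(\Sigma)>0$, let $0<\beta\le1/2$ and $\alpha=1-\beta$, and put
\[
A=\sum_{e\in\Sigma}w(e)^\alpha,\qquad A'=\sum_{e\in\{0,1\}^n}w'(e)^\alpha .
\]
If $K\le2^n$ is a positive integer and $D\ge16^n$, then
\[
1-F_N(K\Delta,k)\le\frac K\beta\Big(2\cdot16^{n\beta}(A'/A)^K\Big)^{1/\alpha}\Big(D^{-\beta/\alpha}+w'(\Sigma^c)\Big).
\]
\end{proposition}

\begin{proof}
Label the state $Z^e\phi\otimes|y\rangle$, with $\phi\in Q$, by $(e,y)\in\Sigma\times\{1,\dots,D\}$. Every permutation of the labels is implemented by a unitary that does not depend on $\phi$. We apply one such permutation at the start of each cycle, and the decoder discards the label. Some histories will be declared lost, including all that end a cycle with $e\notin\Sigma$. The fidelity is at least the probability of the remaining histories.

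Let $P_i$ be their subprobability distribution on labels after $i$ cycles. Put $u_0=16^{-n}$ and start from the uniform distribution on $16^n$ labels. We maintain
\begin{equation}\label{eq:count}
P_i\le u_0,\qquad\#\{P_i\ge u\}\le C_iu^{-\alpha}\quad\text{for all }u>0,
\end{equation}
beginning with $C_0=16^{n\beta}$. Given $P_i$, define
\[
C_i'=\frac{C_i+2^{-n}}A,\qquad W(y)=(C_i'/y)^{1/\alpha}\quad(y=1,2,\dots).
\]
For $u\le u_0$ we have $|\Sigma|\le2^{-n}u^{-\alpha}$. So the number of pairs $(e,y)\in\Sigma\times\mathbb N$ with $w(e)W(y)\ge u$ is
\[
\sum_{e\in\Sigma}\big\lfloor C_i'w(e)^\alpha u^{-\alpha}\big\rfloor\ge C_i'Au^{-\alpha}-|\Sigma|\ge C_iu^{-\alpha}.
\]
Sorting both sets by weight therefore gives an injection of the support of $P_i$ into $\Sigma\times\mathbb N$ under which $P_i$ is dominated by $w\otimes W$. Declare the labels sent to $y>D$ lost, and extend the rest of the injection to a permutation.

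After the noise has acted, the distribution is dominated by $w'\otimes W$. It is also still bounded by $u_0$, because the noise is doubly stochastic. Thus~\eqref{eq:count} holds for $P_{i+1}$ with $C_{i+1}=C_i'A'$. The probability lost in this cycle is at most
\[
\sum_{y>D}W(y)+w'(\Sigma^c)\sum_{y\ge1}W(y)\le\frac{(C_i')^{1/\alpha}}\beta\Big(D^{-\beta/\alpha}+w'(\Sigma^c)\Big).
\]
Finally, $A'\ge1$, and $A'\ge A$ by concavity and double stochasticity. Since $K2^{-n}\le1\le C_0$, we get $C_i'\le C_{i+1}\le2C_0(A'/A)^K$ for $i<K$. Summing the losses proves the claim.
\end{proof}

It remains to choose $w$. For odd $n$ let
\[
X(e)=\frac{n-2|e|}{\sqrt n},\qquad\Sigma=\{X>0\},\qquad\omega=\exp(-n^{1/5}),
\]
and define
\begin{equation}\label{eq:w}
w(e)=\frac{u(X(e))^2}{2^nz_n},\qquad u(x)=\sqrt{(x-n^{-1/4})_+^2+\omega},
\end{equation}
where $z_n$ is the normalizing constant.

\begin{lemma}\label{lem:profile}
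Let $\Delta=1/(\gamma n)$. As $n\to\infty$,
\[
S(w')-S(w)\le(4\gamma+o(1))\Delta,\qquad w(\Sigma^c)+w'(\Sigma^c)=O(\omega).
\]
Moreover $w,w'\ge e^{-n}$ for large $n$.
\end{lemma}

\begin{proof}
Under the uniform distribution $\E X_+^2=1/2$. Since $u(x)\to x_+$ uniformly, $z_n\to1/2$. The lower bound on $w$ follows, and the noise does not decrease the minimum.

The set $\{X\le n^{-1/4}\}$ has $w$-measure $O(\omega)$. From any other point, more than $n^{1/4}/2$ flips are needed to leave $\Sigma$. The number of flips in a cycle is Poisson with mean $1/2$, so this has probability $O(e^{-n^{1/4}/2})=O(\omega)$.

Let $e^i$ denote $e$ with bit $i$ flipped. The entropy production is
\[
\dot S=\frac\gamma4\sum_{i,e}\big(w(e)-w(e^i)\big)\ln\frac{w(e)}{w(e^i)} .
\]
It is a sum of relative entropies between $w$ and its translates. By data processing it does not increase along the evolution, so it suffices to bound it at the initial time. For $a,b>0$ and $s=|\ln(a/b)|$,
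\[
(a^2-b^2)\ln(a^2/b^2)=2s\coth(s/2)\,(a-b)^2\le4(1+s/2)(a-b)^2 .
\]
Take $a=u(X(e))$ and $b=u(X(e^i))$. Since $u$ is $1$-Lipschitz, $(a-b)^2\le4/n$. For large $n$ there are three cases.
\begin{itemize}
\item If $X(e)<0$, then $a=b$.
\item If $X(e)\ge3n^{-1/4}$, then $a,b\ge n^{-1/4}$ and $s\le2n^{-1/4}$.
\item The remaining points have uniform measure $O(n^{-1/4})$, and there $s\le n^{1/5}$.
\end{itemize}
Hence $\dot S\le\frac{4\gamma}{z_n}\big(\frac12+O(n^{-1/20})\big)=4\gamma+o(1)$.
\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\cL$ be pure dephasing on $\C^d$ with slowest rate $\gamma>0$. Then
\[
\lim_{N\to\infty}F_N(\theta N)=\begin{cases}1&\text{if }0<\theta<\ln d/(4\gamma),\\ 1/2&\text{if }\theta>\ln d/(4\gamma).\end{cases}
\]
In particular $T_N(\varepsilon)/N\to\ln d/(4\gamma)$ for every $\varepsilon\in(0,1/2)$.
\end{theorem}

\begin{proof}
A classical bit can be stored forever, so $F_N\ge1/2$. The second case therefore follows from Theorem~\ref{thm:converse} with $\nu=4$.

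Let $4\gamma\theta<\ln d$. Choose an odd $n\sim N^{1/4}$, and set
\[
\beta=\frac{(\ln N)^2}N,\qquad\Delta=\frac1{\gamma n},\qquad K=\Big\lceil\frac{\theta N}\Delta\Big\rceil .
\]
Let $Q$ be the span of $|+\rangle^{\otimes n}$ and $|-\rangle^{\otimes n}$, and take $\Sigma$ and $w$ as in~\eqref{eq:w}. The spaces $Z^eQ$, $e\in\Sigma$, are mutually orthogonal.

The values of $-\ln w$ and $-\ln w'$ lie in $[0,n]$. Hoeffding's lemma and Jensen's inequality give
\[
\ln A'\le\beta S(w')+\beta^2n^2/8,\qquad A\ge e^{\beta S(w)}-e^{\beta n}w(\Sigma^c).
\]
Both $\beta^2n^2$ and $\omega$ are $o(\beta\Delta)$. By Lemma~\ref{lem:profile},
\[
K\ln(A'/A)\le(4\gamma\theta+o(1))(\ln N)^2 .
\]
On the other hand $\beta\ln D=(\ln d-o(1))(\ln N)^2$. The quantity $K/\beta$ is polynomially bounded in $N$, and $\ln(1/\omega)\sim N^{1/20}$. So Proposition~\ref{prop:lift} gives $1-F_N(\theta N)\le e^{-c(\ln N)^2}$ for some $c>0$ and all large $N$.
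\end{proof}

\begin{remark}
A circuit whose unitary layers alternate with the fixed noise channel $e^{t\cL_N}$, $t>0$, is a particular protocol. Theorem~\ref{thm:converse} thus bounds its storage depth by $O(N)$, and this applies to the dephasing circuits of~\cite{BGH}. The matching lower bound uses cycles whose length tends to zero, and we do not claim it for such circuits.
\end{remark}

\section{Consequences}\label{sec:cons}

\subsection{Classification of Generators}

Theorems~\ref{thm:converse} and~\ref{thm:threshold} supply the middle case of a classification in every dimension. The two outer cases adapt the arguments of~\cite{ABIN,BGH} to our setting.

\begin{theorem}\label{thm:class}
Let $\cL$ be any Lindblad generator on $\C^d$ and let $\varepsilon\in(0,1/2)$. As $N\to\infty$ the following hold, with constants depending on $\cL$ and $\varepsilon$.
\begin{enumerate}[(i)]
\item If $\cL$ is unital and $\cN=\C1$, then $T_N(\varepsilon)=\Theta(\log N)$.
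\item If $\cL$ is unital and $\cN\ne\C1$ is commutative, then $T_N(\varepsilon)=\Theta(N)$.
\item In all other cases $T_N(\varepsilon)\ge e^{cN}$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\cN$ is not commutative, one site has a reducing subspace $\C^2\otimes\C^m$ on which all $V_j$ act on the second factor only. The lifetime is then infinite. So assume that $\cN$ is commutative. Then some $V_j$ is not scalar, and averaging a site over $\mathrm U(d)$ gives the depolarizing generator
\[
\cL_{\rm dep}(\rho)=\kappa\big(\tr(\rho)1/d-\rho\big),\qquad\kappa>0 .
\]

(i): Let $E_i$ replace site $i$ by the maximally mixed state. We use the tensor-stable logarithmic Sobolev inequality~\cite{TPK,MSW}: there is $c_d>0$ such that for all $N$ and all states $\rho$,
\[
\sum_i\|\rho^{1/2}-E_i(\rho^{1/2})\|_2^2\ge c_d\big(N\ln d-S(\rho)\big).
\]
The left side is at most $\cE(\rho^{1/2})/\gamma$. Lemma~\ref{lem:SV} and continuity give $N\ln d-S(\rho(T))\le e^{-2\gamma c_dT}N\ln d$ for every control and initial state. By Pinsker's inequality, $F_N(C\log N)\to1/4$ for large $C$.

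For the lower bound, average every site to $\cL_{\rm dep}$. In every dimension there is a code that encodes one qudit in five and corrects one error~\cite{Chau}. Concatenate it $\lfloor\log_5N\rfloor$ times. After each period $\Delta$, decode the innermost level unitarily and ignore the syndrome sites from then on. The surviving qudits are faulty independently, with a probability obeying $q_{i+1}\le10(q_i+\kappa\Delta)^2$ and $q_0=0$. If $\kappa\Delta=\min(\varepsilon,1/40)$, then $q_i\le\kappa\Delta\le\varepsilon$ throughout.

(ii): The upper bound is Theorem~\ref{thm:converse}. For the lower bound, a nontrivial projection in $\cN$ gives a reducing decomposition $\C^d=\mathcal H_0\oplus\mathcal H_1$. On a pair of sites consider the reducing subspace
\[
(\mathcal H_0\otimes\mathcal H_1)\oplus(\mathcal H_1\otimes\mathcal H_0)\cong\C^2\otimes\C^m .
\]
There the Lindblad terms have the form $1\otimes A_j+Z\otimes B_j$. Average over the unitaries $1\otimes U$ and $\sigma_1\otimes U$ with $U\in\mathrm U(m)$. The cross terms cancel, and the averaged generator acts by
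\[
\rho\otimes1\longmapsto\Big(\frac1m\sum_j\|B_j\|_2^2\Big)(Z\rho Z-\rho)\otimes1 .
\]
So the register simulates $\lfloor N/2\rfloor$ dephasing qubits, and Theorem~\ref{thm:threshold} applies.

(iii): Now $\cL$ is not unital. The average $\mathcal M=\frac12(\cL+\cL_{\rm dep})$ contracts differences of states by at least $e^{-\kappa t/2}$ in trace norm. Hence it has a globally attracting state $\pi$, and $\pi\ne1/d$. There are thus a rank-one projection $P$, a time $t_0$ and $q>1/d$ with $e^{t\mathcal M^*}(P)\ge q1$ for $t\ge t_0$.

Let a batch of $m$ sites evolve under $\mathcal M$ for at least time $t_0$, starting from any state. Fix $q'\in(1/d,q)$ and consider the spectral projection for $\sum_iP^{(i)}\ge q'm$. By the Chernoff bound it has probability at least $1-e^{-am}$ and rank at most $d^me^{-am}$, for some $a>0$. A unitary on the batch therefore produces $n=\lfloor am/\ln d\rfloor$ sites in a fixed pure state, up to an error $e^{-\Omega(m)}$.

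By the quantum Gilbert--Varshamov bound~\cite{KKKS}, applied to a tensor factor of prime dimension, there is a code for one qubit on $n$ sites that corrects $a'n$ errors, with $a'>0$ independent of large $n$. Its recovery needs at most $d^n$ Kraus operators, so it can be run unitarily with $n$ pure ancillas. Average the code sites to $\cL_{\rm dep}$ and correct with period $\Delta=a'/(2\kappa)$. Take the ancillas cyclically from $\lceil t_0/\Delta\rceil$ batches, all initialized in $\pi^{\otimes m}$. We can choose $m$ proportional to $N$, and then each cycle adds an error $e^{-\Omega(N)}$.
\end{proof}

We do not determine the growth rate in case (iii), nor the constant in case (ii) beyond pure dephasing.

\subsection{Many Logical Qubits}

A single logical qubit costs entropy $4\gamma$ per unit time. When many are stored together in dephasing qubits, the cost drops to $2\gamma\ln2$ each.

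\begin{theorem}\label{thm:many}
Let $d=2$ and $\cL(\rho)=\frac\gamma2(Z\rho Z-\rho)$ with $\gamma>0$. Suppose that $k/\ln N\to\infty$ and $k/N\to0$. Then $F_N(\theta N/k,k)$ tends to $1$ if $0<\theta<1/(2\gamma)$, and it stays bounded away from $1$ if $\theta>1/(2\gamma)$.
\end{theorem}

\begin{proof}
Let $\theta<1/(2\gamma)$. Let the bits of $w$ be independent, each equal to $1$ with probability $(1-r)/2$. Then $w'$ has the same form with $r'=re^{-\gamma\Delta}$. The capacity of the corresponding binary symmetric channel is $c(r)=r^2/2+O(r^4)$ nats. So we can fix small $r,\Delta,\eta>0$ such that
\[
b:=\theta(1+\eta)\frac{c(r)-c(r')}{\Delta\,c(r')}<1 .
\]
Put $n=\lceil(1+\eta)k\ln2/c(r')\rceil$. By Elias's theorem~\cite{Elias} there is a linear $[n,k]$ code whose set $\Sigma$ of minimum-weight coset leaders satisfies $w'(\Sigma^c)\le e^{-an}$, for some fixed $a>0$. Let $Q$ be spanned by its codewords in the basis $|\pm\rangle$.

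Take $\beta=\sqrt{k\ln N}/N$ and $K=\lceil\theta N/(k\Delta)\rceil$. For large $N$ the normalized distribution $w^\alpha$ describes a binary symmetric channel less noisy than $w'$. The error of maximum-likelihood decoding is monotone in the noise, so $A\ge(1-e^{-an})\sum_ew(e)^\alpha$. Since $w$ and $w'$ are products and $\beta\to0$,
\[
K\ln(A'/A)\le(b+o(1))\beta N\ln2 .
\]
As $\ln N\ll\beta N\ll n\ll N$, the bound of Proposition~\ref{prop:lift} tends to zero.

For the converse, let $\tau$ be the joint state of the register and the reference. By continuity we may assume that it is invertible. Let $E_i$ now dephase site $i$ completely, and let $E=\prod_iE_i$. Put $y=\tau-E_i\tau$ and $f_i(s)=S(E_i\tau)-S(E_i\tau+sy)$. Then $\frac d{dt}S(\tau)=\gamma\sum_if_i'(1)$. The function $f_i$ is even, and
\[
f_i''(s)=\int_0^\infty\sum_l\frac{a_l(v)^2}{(1+sa_l(v))^2}\,dv,
\]
where $a_l(v)\in(-1,1)$ are the eigenvalues of $(E_i\tau+v)^{-1/2}y(E_i\tau+v)^{-1/2}$. So $f_i''$ is even and convex, and hence $f_i'$ is convex on $[0,1]$. This gives $f_i'(1)\ge2f_i(1)$, a complete logarithmic Sobolev inequality of a known kind, cf.~\cite{WZ}.

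Each $f_i(1)$ is the relative entropy of $\tau$ with respect to $E_i\tau$. Dephasing the sites one at a time and using data processing, we obtain
\[
\sum_if_i(1)\ge S(E\tau)-S(\tau)\ge S(\rho)-S(\tau),
\]
where $\rho$ is the state of the register. The right side is the coherent information, which cannot increase under later processing. If the final fidelity is $1-\varepsilon$, the quantum Fano inequality bounds it below by $((1-2\varepsilon)k-1)\ln2$ at all times. Since $S(\tau)\le(N+k)\ln2$, we conclude that
\[
2\gamma T\big((1-2\varepsilon)k-1\big)\le N+k .
\]
For $T=\theta N/k$ with $2\gamma\theta>1$, this keeps $\varepsilon$ away from zero.
\end{proof}

\section{Worked Example}\label{sec:example}

Consider qubits obeying the Bloch equations, with Lindblad terms $\sqrt{\gamma_+}\,\sigma_+$, $\sqrt{\gamma_-}\,\sigma_-$ and $\sqrt{\gamma/2}\,Z$, where $\sigma_\pm$ are the raising and lowering operators. All three cases of Theorem~\ref{thm:class} occur.
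\begin{itemize}
\item If $\gamma_+=\gamma_->0$, the bath has infinite temperature and the lifetime is logarithmic.
\item If $\gamma_+\ne\gamma_-$, the lifetime is at least exponential.
\item If $\gamma_+=\gamma_-=0$ and $\gamma=1/T_2>0$, the lifetime is asymptotic to $\frac{\ln2}4NT_2\approx0.173\,NT_2$.
\end{itemize}

The last case is the example from the introduction. The following continuum picture, which is not used in the proofs, explains its constant. For a long repetition code the vote margin $X$ is close to an Ornstein--Uhlenbeck process with rate $\gamma$ and standard Gaussian stationary law. A logical error occurs when $X$ changes sign. Holding $X$ at density $u^2$ relative to the Gaussian costs $4\gamma\,\E[u'(X)^2]$ per unit time.

One can push the margin away from zero by shifting the Gaussian by $a$. This costs $\gamma a^2$ and leaves an error probability of roughly $e^{-a^2/2}$, so the cost diverges with the accuracy. Alternatively one can require $u$ to vanish on the negative half-line. The cheapest such profile is the Dirichlet ground state $u(x)=\sqrt2\,x_+$. It costs exactly $4\gamma$ and excludes errors altogether, and~\eqref{eq:w} is its discretization. Dividing the memory $N\ln2$ by this cost gives the threshold.

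\appendix

\section{Technical Results for the Strong Converse}\label{app}

The first proof combines Gaussian smoothing along the modular group with the decay of Petz's monotone metrics~\cite{Petz}.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Drop the index $\mu$ and work in an eigenbasis of $\rho$. Then
\[
m_{ab}=h(u_{ab})\tilde x_{ab},\qquad u_{ab}=\ln(\lambda_a/\lambda_b),\qquad h(u)=e^{-\eta^2u^2/2}.
\]

(i): By H\"older's inequality and $\tr(\rho\tilde x^2)\le1$,
\begin{align*}
\|\rho^{1/2}(\tilde x-m)\rho^{1/2}\|_1^2&\le\|\rho^{1/4}(\tilde x-m)\rho^{1/4}\|_2^2\\
&=\sum_{a,b}\frac{(1-h(u_{ab}))^2}{\cosh(u_{ab}/2)}\,\frac{\lambda_a+\lambda_b}2\,|\tilde x_{ab}|^2\le\sup_u\frac{(1-h(u))^2}{\cosh(u/2)} .
\end{align*}
The supremum tends to zero with $\eta$. Fix $\eta$ so that it is at most $(\delta/3)^2$.

(ii): We have $e^{-u/2}h(u)=e^{1/(8\eta^2)}\,\E\big[e^{i\zeta/(2\eta^2)}e^{i\zeta u}\big]$. Thus $\rho^{-1/2}m\rho^{1/2}$ is $e^{1/(8\eta^2)}$ times an average of contractions.

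(iii): For $s>0$ let $y=y_s$ solve $\rho y+sy\rho=x$, and put $q_s=\tr(y^*x)$. Then
\[
0\le q_s=\sum_{a,b}\frac{|x_{ab}|^2}{\lambda_a+s\lambda_b}\le\tr(\rho\tilde x^2)\le1 .
\]
Both $\rho$ and $x$ solve~\eqref{A}. Let $\mathcal G$ be the adjoint of its generator at time $t$. Differentiating gives
\[
\dot q_s=2\operatorname{Re}\tr\big(\mathcal G(y)^*x\big)-\tr\big(\rho\,\mathcal G(yy^*+sy^*y)\big).
\]
Insert $x=\rho y+sy\rho$, and apply the identity
\[
\mathcal G(y^*y)-\mathcal G(y^*)y-y^*\mathcal G(y)=\sum_j[V_j,y]^*[V_j,y]
\]
to $y$ and to $y^*$. The result is $\dot q_s=-\Gamma(y_s^*)-s\Gamma(y_s)$. Hence $\int\Gamma(y_s)\,dt\le1/s$.

The matrix $2e^{v/2}y_{e^v}$ has entries $\tilde x_{ab}/\cosh((u_{ab}-v)/2)$. The Fourier transform of $1/\cosh(u/2)$ is $2\pi/\cosh(\pi t)$, and that of $h$ is Gaussian. So there is a Schwartz function $\chi$, depending only on $\eta$, with
\[
h(u)=\int\frac{\chi(v)\,dv}{\cosh((u-v)/2)},\qquad\text{and therefore}\qquad m=\int\chi(v)\,2e^{v/2}y_{e^v}\,dv .
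\]
Minkowski's inequality gives $\big(\int\Gamma(m)\,dt\big)^{1/2}\le2\int|\chi(v)|\,dv$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Let $\cI\subseteq\cB$ be the closed ideal generated by all $a$ with $a^2=0$.

\emph{The quotient $\cB/\cI$ is commutative.} Let $b,c\in\cB$ with $b$ Hermitian, and let $f_1,f_2$ be continuous functions with $f_1f_2=0$. Then $f_1(b)cf_2(b)$ has square zero. In a representation of the quotient all these elements vanish, so $c$ commutes with the spectral projections of $b$.

\emph{Property (i).} Every character maps $M$ to a $2\times2$ density matrix. So $M\le1$ modulo $\cI$, and $(M-1)_+$ has entries in $\cI$. By~\cite{Arv}, the ideal $\cI$ has an approximate unit of positive contractions $g_0$ that asymptotically commute with every element of $\cB$. Put $g_1=(1-g_0^2)^{1/2}$ and $y=M-1$. Along this approximate unit,
\[
\|y-g_0yg_0-g_1yg_1\|\to0,\qquad g_1yg_1\le g_1y_+g_1\to0 .
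\]
Fix $g_0$ for which (i) holds with $\delta/2$.

\emph{An exact form of (ii).} Suppose that $\psi(B^*B)\le|\ell(B)|^2$ for all $B\in\cB$. We claim that $\psi\le0$ on the positive elements of $\cI$.

Let $a^2=0$ and $c\in\cB$. Then $|a|a=0$, so for every unit vector $(t_1,t_2)\in\C^2$ the element $B=(t_1a+t_2|a|)c$ satisfies $B^*B=c^*a^*ac$. Some such $B$ has $\ell(B)=0$. Hence $\psi(c^*a^*ac)\le0$.

Finite sums of elements $c^*a^*ac$ are dense in the positive part of $\cI$. Indeed, sums $b=\sum_ib_ia_ic_i$ with $a_i^2=0$ are dense in $\cI$. For these, $b^*b$ is bounded by a multiple of $f=\sum_ic_i^*a_i^*a_ic_i$. It follows that $b^*b=\lim_{s\downarrow0}k_s^*fk_s$, where $k_s=(f+s)^{-1/2}|b|$. This proves the claim.

\emph{Property (ii).} Consider the pairs $(\psi,\ell)$ with $\psi$ Hermitian, $\|\psi\|,\|\ell\|\le1$ and $\psi(g_0^2)\ge\delta/2$. They form a weak-$*$ compact set. By the claim and the density of polynomials, each such pair has a polynomial $B$ with $\psi(B^*B)>|\ell(B)|^2$. By compactness there are a finite set $\mathcal F$ and $C>0$ such that
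\[
\sum_{B\in\mathcal F}\big(\psi(B^*B)-|\ell(B)|^2\big)_+\ge1/C
\]
on the whole set. Rescaling $(\psi,\ell)$ to $(t^2\psi,t\ell)$ gives (ii) for $g_0$, with $\delta/2$ in place of $\delta$. Finally, take $g=(1-s)g_0+s1$ with $s>0$ small enough.
\end{proof}

\end{document}
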